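# Extended Dual Systems from One Lexicographic Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pataki showed that if the conic linear system

$$Ax \le_K b \qquad (P)$$

is feasible and $K$ is a nice cone, then the dual of its minimal cone has an extended formulation, and Farkas' lemma holds without a constraint qualification. We give a shorter derivation, with the same assumptions and the same bound on the size of the formulation. We

- read off the facial reduction sequence and the dual solution together, from one lexicographic separation of one convex set. Neither relative interiors nor strong duality under strict feasibility are used;
- recover Ramana's system for feasible semidefinite systems;
- show that Pataki's accompanying formula for the complementary face can fail as stated. We prove it when $K^*$ is facially exposed, and for all nice cones when the system is one step longer.

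## 1 Introduction

**Certificates for valid inequalities** Let $A:X\to Y$ be a linear map of euclidean spaces, $b\in Y$, and $K\subseteq Y$ a closed convex cone. The system (P) asks for $x$ with $b-Ax\in K$, and we assume that it is feasible. Call $\langle c,x\rangle\le c_0$ *valid* if every solution of (P) satisfies it. Validity is certified by any $y\in K^*$ with

$$A^*y=c,\qquad \langle b,y\rangle\le c_0. \tag{1.1}$$

Without a constraint qualification (CQ), a valid inequality may have no such certificate.

**Facial reduction and extended dual systems** Borwein and Wolkowicz [3] showed that (1.1) can always be solved in the larger cone $F_{\min}^*$ when the inequality is valid. Here $F_{\min}$ is the minimal cone of (P), which their facial reduction algorithm constructs. For semidefinite systems, Ramana [15] found certificates that solve an explicit semidefinite system.

The main result of Pataki [12, Theorems 4.1 and 4.2], see also [13], covers all nice cones. It represents $F_{\min}^*$ as a linear image of a system written in terms of $A$, $b$, $K^*$ and the tangent spaces of $K^*$, and so gives a Farkas' lemma without a CQ.

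**Related literature** The link between [3] and [15] is due to Ramana, Tunçel and Wolkowicz [16]. Simplified treatments are given in [12, 13, 19, 6] and, for the semidefinite cone, in [7, 14]. A dual version of facial reduction appears in [8].

The shortest proof of Pataki's theorem that we know combines Liu and Pataki [6, Section 2] with the passage to tangent spaces in [13, Section 4]. Before that passage, it has four steps:

1. A theorem of the alternative is applied repeatedly, until the system is strictly feasible with respect to the current face.
2. That face is identified with $F_{\min}$, using a theorem on faces and relative interiors.
3. The certificates are shown to be linearly independent, which bounds their number.
4. The strong duality theorem for strictly feasible systems, in its relative interior form, is invoked to produce $y$.

The proofs in [12, 13, 7] invoke this strong duality theorem in the first step as well.

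Our tool, lexicographic separation, is classical. It goes back to Hammer [4] and Klee [5]; see also [10]. Lexicographic multipliers for convex programs were studied by Borwein [2], and faces were characterized lexicographically by Martínez-Legaz [9]. Scott [18] derives that characterization from a form of facial reduction. He also uses the convexity of the complement of a face, as we do.

**A single separation** The textbook proof of strong duality separates $(K-b)\times(c_0,\infty)$ from a subspace. We enlarge this set by adding the whole vertical line over $s-b$ for each $s\in K\setminus F_{\min}$. The enlarged set is still convex and still misses the subspace, so we can separate the two lexicographically.

The first separating functional that involves the vertical coordinate gives $y$. Those before it form a facial reduction sequence, and the added lines force this sequence to end at $F_{\min}$. Its members are independent because they come from a basis.

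This one argument replaces all four steps above, together with the theorems they invoke. The repetition in facial reduction survives only as the short induction on dimension in Lemma 2.2, which involves no cones or faces. Our contribution is the choice of the set and the resulting proof. The passage to tangent spaces follows [12, 13].

Section 2 collects the preliminaries, Section 3 contains the separation argument, and Section 4 deduces Pataki's theorem. Section 5 treats Ramana's system. Section 6 deals with formula (4.19) of [12], the one assertion of the theorem that needs a correction.

## 2 Preliminaries

**Convex sets and cones** We write $S^\perp$ for the set of vectors orthogonal to a set $S$, and $u^\perp$ for $\{u\}^\perp$. The dual of a cone $D$ is $D^*=\{y\mid\langle y,s\rangle\ge0\ \text{for all } s\in D\}$. We use two basic forms of the separation theorem [17, Sections 11 and 14]:

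- If a nonempty convex subset of a euclidean space does not contain $0$, then some nonzero linear functional is nonnegative on it.
- If $D$ is a convex cone, then $D^{**}=\operatorname{cl}D$.

A *face* of $K$ is a nonempty convex subset $F$ that contains both endpoints of a segment of $K$ whenever it contains an inner point of that segment. Faces of $K$ are convex cones. If $F$ is a face of $K$ and $y\in F^*$, then $F\cap y^\perp$ is a face of $K$. The cone $K$ is *nice* if $F^*=K^*+F^\perp$ for all of its faces $F$.

**Tangent spaces** For $u\in K^*$ let

$$\operatorname{dir}(u,K^*)=\{y\mid u+\epsilon y\in K^*\text{ for some }\epsilon>0\},$$
$$\tan(u,K^*)=\operatorname{cl}\operatorname{dir}(u,K^*)\cap-\operatorname{cl}\operatorname{dir}(u,K^*).$$

The following facts are known; see [11, 12].

**Lemma 2.1.** *Let $u,u'\in K^*$ and $v\in\tan(u,K^*)$. Then*

$$\tan(u,K^*)=(K\cap u^\perp)^\perp, \tag{2.2}$$
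$$K\cap u^\perp\cap(u'+v)^\perp=K\cap(u+u')^\perp. \tag{2.3}$$

**Proof** We have $\operatorname{dir}(u,K^*)=K^*+\mathbb Ru$. The dual of this cone is $K\cap u^\perp$, so its closure is $(K\cap u^\perp)^*$. This gives (2.2). Hence $v$ vanishes on $K\cap u^\perp$, and the left side of (2.3) is $K\cap u^\perp\cap u'^\perp$. This equals the right side, since $u$ and $u'$ are nonnegative on $K$. ∎

**Lexicographic separation** For $a\in\mathbb R^d$ we write $a>_{\rm lex}0$ if $a\neq0$ and its first nonzero entry is positive. We write $a\ge_{\rm lex}0$ if $a=0$ is also allowed.

**Lemma 2.2.** *Let $W$ be a subspace of a euclidean space, and $C$ a convex set disjoint from $W^\perp$. Then $W$ has a basis $w^1,\dots,w^d$ such that*

$$(\langle w^1,z\rangle,\dots,\langle w^d,z\rangle)>_{\rm lex}0\quad\text{for all }z\in C.$$

**Proof** Use induction on $d=\dim W$. If $C$ is empty, as it must be when $d=0$, any basis will do. Otherwise, the orthogonal projection of $C$ to $W$ is convex and misses $0$, so some nonzero $w^1\in W$ is nonnegative on $C$. The subspace $W\cap(w^1)^\perp$ and the set $C\cap(w^1)^\perp$ again satisfy the hypothesis, and induction supplies $w^2,\dots,w^d$. ∎

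**Minimal cones** A *slack* is a vector $b-Ax$ that lies in $K$. The *minimal cone* $F_{\min}$ is the smallest face of $K$ containing all slacks.

**Standing assumptions and notation** Throughout, $K$ is a closed convex cone and (P) is feasible. Let $h(K)$ be the largest number of strict inclusions in a chain of faces of $K$, and put

$$M=\mathcal N(A^*)\cap b^\perp,\qquad L_0=\min\{\dim M,\ h(K)\}.$$

Every slack is orthogonal to $M$.

## 3 A Facial Reduction Sequence and a Dual Solution

In this section $K$ need not be nice.

**Theorem 3.1.** *Let $\langle c,x\rangle\le c_0$ be valid. Then there are $t\le L_0$, vectors $y^1,\dots,y^t\in M$, and $y\in Y$ with the following properties, where $F_0=K$ and $F_i=F_{i-1}\cap(y^i)^\perp$.*

1. *$y^i\in F_{i-1}^*$ for $i=1,\dots,t$.*
2. *$F_t=F_{\min}$.*
3. *$y\in F_{\min}^*$, and $y$ satisfies (1.1).*

**Proof** In $Y\times\mathbb R$ consider

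$$C=\{(s-b,\,r)\mid s\in K,\ r\in\mathbb R,\ \text{and } r>c_0\text{ if }s\in F_{\min}\},$$
$$W=\{(y,\lambda)\mid A^*y=\lambda c\},\qquad W^\perp=\{(-Ax,\langle c,x\rangle)\mid x\in X\}.$$

The set $C$ is convex, because a proper convex combination of two points of $K$ lies in $F_{\min}$ only if both do. It misses $W^\perp$: if $s\in K$ and $s-b=-Ax$, then $s$ is a slack, so $s\in F_{\min}$ and $\langle c,x\rangle\le c_0$. By Lemma 2.2, $W$ has a basis $(y^i,\lambda_i)_{i=1}^d$ with

$$\big(\langle y^i,s-b\rangle+\lambda_ir\big)_{i=1}^d>_{\rm lex}0\quad\text{whenever }(s-b,r)\in C. \tag{3.4}$$

Fix a slack $\bar s$. If $\lambda_i=0$, then $A^*y^i=0$, so $\langle y^i,\bar s-b\rangle=0$. Thus (3.4) with $s=\bar s$ shows that some $\lambda_i$ is nonzero. Let $\lambda_{t+1}$ be the first such, and put $y=y^{t+1}/\lambda_{t+1}$. Then $A^*y=c$.

*Proof of (1).* Write $\Lambda z=(\langle y^i,z\rangle)_{i=1}^t$. We have $\Lambda\bar s=\Lambda b$, and (3.4) gives $\Lambda(s-b)\ge_{\rm lex}0$ for all $s\in K$. Taking $s=0$ and $s=2\bar s$ yields $\pm\Lambda b\ge_{\rm lex}0$, so $\Lambda b=0$. Hence $y^1,\dots,y^t\in M$, and $\Lambda s\ge_{\rm lex}0$ for all $s\in K$, which is (1).

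*Proof of (2).* By (1), the $F_i$ are faces of $K$. They contain all slacks, so $F_{\min}\subseteq F_t$. For $s\in F_t$ the first $t$ entries in (3.4) vanish, and therefore

$$\lambda_{t+1}\big(\langle y,s-b\rangle+r\big)\ge0\quad\text{whenever }s\in F_t,\ (s-b,r)\in C. \tag{3.5}$$

Letting $r\to+\infty$ shows that $\lambda_{t+1}>0$. If some $s\in F_t$ were outside $F_{\min}$, we could also let $r\to-\infty$, a contradiction.

*Proof of (3).* Letting $r\downarrow c_0$ in (3.5) gives $\langle y,s\rangle\ge\langle b,y\rangle-c_0$ for all $s\in F_{\min}$. A linear function bounded below on a cone is nonnegative on it, so $y\in F_{\min}^*$. Taking $s=0$ gives $\langle b,y\rangle\le c_0$.

Finally, $t\le\dim M$, since $(y^1,0),\dots,(y^t,0)$ belong to a basis. Discarding each $y^i$ with $F_i=F_{i-1}$ preserves (1)–(3) and ensures $t\le h(K)$ as well. ∎

**Example 3.2.** Consider the standard semidefinite system (see [7, Example 1])

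$$x\begin{pmatrix}0&1\\1&0\end{pmatrix}\preceq\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

The inequality $2x\le0$ is valid, but has no positive semidefinite certificate. A suitable basis of $W$ is

$$\left(\begin{pmatrix}0&0\\0&1\end{pmatrix},0\right),\quad\left(\begin{pmatrix}0&1\\1&0\end{pmatrix},1\right),\quad\left(\begin{pmatrix}1&0\\0&0\end{pmatrix},0\right).$$

The vector in (3.4) is $(s_{22},\,2s_{12}+r,\,s_{11}-1)$. Outside $F_{\min}$ its first entry is positive, and on $F_{\min}$ it begins with $(0,r)$, where $r>0$. The first basis element exposes $F_{\min}$, and the second gives $y$.

**Remark 3.3.** The theorem also shows that the facial reduction algorithm cannot stall at a face $F\supsetneq F_{\min}$. If $y^i$ is the first of the vectors that does not vanish on $F$, then $F\subseteq F_{i-1}$. So $y^i\in F^*\cap M$ and $F\cap(y^i)^\perp\subsetneq F$.

## 4 The Extended Dual System

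For an integer $L\ge0$, and with the abbreviation $\sigma^i=u^0+\dots+u^i$, Pataki's system is

$$\left.\begin{array}{ll}(u^0,v^0)=(0,0)&\\ (u^i,v^i)\in K^*\times\tan(\sigma^{i-1},K^*)&(i=1,\dots,L+1)\\ u^i+v^i\in M&(i=1,\dots,L)\end{array}\right\}\qquad(EXT)$$

In [12], $L$ is the minimum of $\dim M$ and the length of the longest chain of faces of $K$. We allow any $L\ge L_0$. This includes that value, whether length counts faces or inclusions.

**Theorem 4.1. (Pataki)** *Suppose that (P) is feasible, $K$ is nice, and $L\ge L_0$. Then*

$$F_{\min}^\perp=\{v^{L+1}\mid(u^i,v^i)_{i=0}^{L+1}\text{ solves }(EXT)\}, \tag{4.6}$$
$$F_{\min}^*=\{u^{L+1}+v^{L+1}\mid(u^i,v^i)_{i=0}^{L+1}\text{ solves }(EXT)\}. \tag{4.7}$$

**Proof** For any solution, repeated use of (2.3) gives

$$K\cap(\sigma^L)^\perp=K\cap\{u^1+v^1,\dots,u^L+v^L\}^\perp.$$

The left side is a face and the right side contains all slacks, so

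$$F_{\min}\subseteq K\cap(\sigma^L)^\perp. \tag{4.8}$$

We next construct a solution for which equality holds. Take $y^1,\dots,y^t$ from Theorem 3.1, say with $c=0$ and $c_0=0$. Append zero vectors to reach length $L$, so that $F_L=F_{\min}$. Suppose $F_{i-1}=K\cap(\sigma^{i-1})^\perp$, as is the case for $i=1$. By niceness and (2.2), we can write

$$y^i=u^i+v^i,\qquad u^i\in K^*,\quad v^i\in F_{i-1}^\perp=\tan(\sigma^{i-1},K^*).$$

Then $F_i=K\cap(\sigma^i)^\perp$ by (2.3). At $i=L$ this is equality in (4.8).

By (2.2) and (4.8), the last pair of every solution lies in $K^*\times F_{\min}^\perp$. When equality holds in (4.8), every element of this set can serve as the last pair. This proves (4.6), and (4.7) follows from $F_{\min}^*=K^*+F_{\min}^\perp$. ∎

**Theorem 4.2. (Pataki's Farkas' lemma without a CQ)** *Suppose that (P) is feasible, $K$ is nice, and $L\ge L_0$. Then $\langle c,x\rangle\le c_0$ is valid if and only if $(EXT)$ has a solution with*

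$$A^*(u^{L+1}+v^{L+1})=c,\qquad\langle b,u^{L+1}+v^{L+1}\rangle\le c_0.$$

**Proof** By (4.7), the condition says that some $y\in F_{\min}^*$ satisfies (1.1). Theorem 3.1 provides such a $y$ for a valid inequality. Conversely, given such a $y$, every feasible $x$ satisfies $c_0-\langle c,x\rangle\ge\langle y,b-Ax\rangle\ge0$. ∎

## 5 Equivalent Systems and the Semidefinite Case

For completeness we deduce Ramana's system, using the summation and scaling devices of [12, Section 5]. Suppose that sets $T(u)\subseteq\tan(u,K^*)$ are given for $u\in K^*$, such that

$$\text{each }v\in\tan(u,K^*)\text{ lies in }T(\beta u)\text{ for some }\beta>0. \tag{5.9}$$

One choice is $T(u)=\tan(u,K^*)$. Let $(EXT_T)$ be the system $(EXT)$ with $\tan(\sigma^{i-1},K^*)$ replaced by $T(u^{i-1})$.

**Corollary 5.1.** *Theorems 4.1 and 4.2 hold, under the same assumptions, with $(EXT_T)$ in place of $(EXT)$.*

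**Proof** We show that the two systems have the same last pairs. By (2.2), $\tan(u,K^*)\subseteq\tan(u+u',K^*)$ for $u,u'\in K^*$. So every solution of $(EXT_T)$ solves $(EXT)$.

Conversely, take a solution of $(EXT)$ and replace the pairs with $i\le L$ by their partial sums. The constraints involving $M$ still hold. By the same inclusion, we now have $v^i\in\tan(u^{i-1},K^*)$ for $i=1,\dots,L+1$. For $i=L,L-1,\dots,0$ in turn, use (5.9) to multiply $(u^i,v^i)$ by a positive number so that $v^{i+1}\in T(u^i)$. Each scaling keeps $v^i$ in the subspace $\tan(u^{i-1},K^*)$ when $i\ge1$, so the next one is possible. The result solves $(EXT_T)$, and its last pair is unchanged. ∎

**Corollary 5.2. (Ramana)** *Let $K=\mathcal S^n_+$, let (P) be feasible, and let $L\ge\min\{\dim M,n\}$. Then the conclusions of Theorems 4.1 and 4.2 hold for $(EXT_T)$ with*

$$T(u)=\left\{w+w^T\ \middle|\ w\in\mathbb R^{n\times n},\ \begin{pmatrix}u&w\\w^T&I\end{pmatrix}\succeq0\right\}.$$

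**Proof** The cone $\mathcal S^n_+$ is self-dual, and its faces are the sets $F=q\,\mathcal S^n_+q$ with $q$ an orthogonal projector [1]. Thus $h(K)=n$. If $y\in F^*$, then $y=qyq+(y-qyq)\in K^*+F^\perp$, so $K$ is nice.

Given $u\succeq0$, let $p$ be the orthogonal projector onto its range, and $q=I-p$. By (2.2), $\tan(u,K^*)=\{v\in\mathcal S^n\mid qvq=0\}$. The block constraint means $ww^T\preceq u$, which forces $qw=0$. Hence $T(u)\subseteq\tan(u,K^*)$.

If $qvq=0$, then $v=w+w^T$ for $w=pv-\frac12pvp$. The range of $w$ lies in that of $u$, so $ww^T\preceq\beta u$ for large $\beta$. This is (5.9), and Corollary 5.1 applies. ∎

## 6 Representation of the Complementary Face

Let $F_{\min}^\triangle=K^*\cap F_{\min}^\perp$. Besides (4.6) and (4.7), Theorem 4.1 of [12] asserts in its formula (4.19) that

$$F_{\min}^\triangle=\operatorname{mincone}(\sigma^L,(EXT)). \tag{6.10}$$

The right side is the largest face of $K^*$ whose relative interior contains $\sigma^L$ for some solution of $(EXT)$.

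The proof in [12] uses that the faces of $K^*$ are *exposed*, that is, of the form $K^*\cap s^\perp$ with $s\in K$. This holds for polyhedral, semidefinite and second order cones, but it does not follow from the niceness of $K$. We prove (6.10) under either of two hypotheses, and then show that some hypothesis is needed.

**Theorem 6.1.** *Suppose that (P) is feasible and $K$ is nice. Then (6.10) holds in each of the following cases:*

1. *$L\ge L_0$ and all faces of $K^*$ are exposed.*
2. *$L\ge L_0+1$.*

**Proof** By (4.8), $\sigma^L$ always lies in the face $F_{\min}^\triangle$. It therefore suffices to find one solution with $\sigma^L\in\operatorname{ri}F_{\min}^\triangle$.

*Proof of (1).* Take a solution with equality in (4.8). The face of $K^*$ that has $\sigma^L$ in its relative interior is contained in $F_{\min}^\triangle$, and it equals $K^*\cap s^\perp$ for some $s\in K$. Then $s\in K\cap(\sigma^L)^\perp=F_{\min}$, so this face also contains $F_{\min}^\triangle$.

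*Proof of (2).* As $L-1\ge L_0$, the construction in Theorem 4.1 gives pairs $(u^i,v^i)_{i=0}^{L-1}$ with $K\cap(\sigma^{L-1})^\perp=F_{\min}$. Choose $u^L\in\operatorname{ri}F_{\min}^\triangle$, put $v^L=-u^L$, and let the last pair be zero. This is a solution, since $v^L\in F_{\min}^\perp=\tan(\sigma^{L-1},K^*)$. Moreover,

$$\sigma^L\in F_{\min}^\triangle+\operatorname{ri}F_{\min}^\triangle\subseteq\operatorname{ri}F_{\min}^\triangle.\qquad∎$$

**Example 6.2.** Let $K$ be the cone over a half disc, with

$$K=\Big\{s\in\mathbb R^3\ \Big|\ s_0\ge\sqrt{s_1^2+s_2^2},\ s_2\ge0\Big\},\qquad Ax=(x_1,x_1,x_2),\qquad b=0.$$

Put $e=(0,0,1)$ and $g=(1,-1,0)$. Both lie in $K^*$.

The cone $K$ is nice. The condition is trivial for the faces $\{0\}$ and $K$. For a face $F$ that is a ray, $F^*=\mathbb R_+(1,0,0)+F^\perp$. The only other face is $F=K\cap e^\perp$. Each $y$ in its dual has $y_0\ge|y_1|$, so $y=(y_0,y_1,0)+y_2e\in K^*+F^\perp$.

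Here $F_{\min}=\mathbb R_+(1,1,0)$ and $M=\mathbb Rg$, so the value of $L$ in [12] is $1$. Since $\tan(0,K^*)=\{0\}$, every solution of $(EXT)$ has $\sigma^1=\alpha g$ with $\alpha\ge0$.

We have $e\in F_{\min}^\triangle$. If $\alpha g$ were in $\operatorname{ri}F_{\min}^\triangle$, then $\alpha g-\epsilon e$ would lie in $K^*$ for some $\epsilon>0$. But for small $\theta>0$, its inner product with $(1,\cos\theta,\sin\theta)\in K$ is

$$\alpha(1-\cos\theta)-\epsilon\sin\theta<0.$$

So (6.10) fails for this nice cone, and the bound in Theorem 6.1(2) cannot be lowered in general. Theorems 4.1 and 4.2 above are not affected.
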